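\documentclass[11pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newtheorem{problem}{Problem}
\def\R{\mathbb R}
\def\K{\mathbb K}
\def\cX{\mathcal X}
\def\cU{\mathcal U}
\def\cZ{\mathcal Z}
\def\cL{\mathcal L}
\def\cD{\mathcal D}
\def\cP{\mathcal P}
\def\cS{\mathcal S}
\def\cE{\mathcal E}
\def\cO{\mathcal O}
\def\fF{\mathfrak F}
\def\fn{\mathfrak n}
\def\be{\mathbf e}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\spn}{span}

\title{Input-Independent Parameter Estimation-Based Observers:\\ A Local Solvability Criterion for Generic Outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

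\begin{document}
\maketitle

\begin{abstract}
A parameter estimation-based observer (PEBO) expresses the state of a plant exactly in terms of a dynamic extension and an unknown constant. We ask when one $C^\infty$ design does this, locally, for all inputs. The plant $\dot x=f(x,u,y)$, $y=h(x)$ is assumed to have analytic $f$, fewer outputs than states, and an input that can change the direction of motion. For a generic smooth $h$, we prove that a PEBO exists if and only if the vector fields $f(\cdot,u,y)$ generate a finite-dimensional Lie algebra. In that case the linear matrix extension of the generalized PEBO (GPEBO), with a nonlinear readout, always suffices. We also determine the least order of a PEBO, and when pure integrators are enough. Finally, we show that genericity cannot be removed. An analytic single-output plant, observable for every input, has a PEBO built from the Loewner equation but no GPEBO of any order.
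\end{abstract}

\noindent\textbf{Keywords:} nonlinear system, observer design, parameter estimation-based observer (PEBO), Lie algebra, output injection

\section{Introduction}

Most state observers are designed so that an estimation error decays. The parameter estimation-based observer of \citet{ORT15} follows a different principle. It runs a dynamic extension whose state is tied to that of the plant by an exact identity, in which only a constant vector is unknown. Observation then becomes parameter identification.

The first PEBOs used pure integrators. The generalized PEBO of \citet{ORT21} propagates a fundamental matrix and covers state-affine systems. Closely related constructions on Lie groups underlie inertial preintegration \citep{BB19,YM24}. \citet{ORT24} allow arbitrary auxiliary dynamics, express solvability as a partial differential equation that they regard as intractable, and give a procedure for finding state-affine immersions in examples.

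\citet{YFO26} ask which nonlinear systems, other than state-affine ones, admit a PEBO. For $\dot x=f(x,t)$ they construct a transformation and prove its injectivity under backward distinguishability. An input is treated as part of the time dependence. Thus, as in the time-varying Luenberger theory of \citet{BA19}, the transformation depends on the past of the input and has to be found again for every input signal. The designs used in practice are fixed before the input is known. This paper is about designs of that kind.

We work locally, with $C^\infty$ observers and analytic models satisfying Assumptions~\ref{a1}--\ref{a2}. There are two main results.
\begin{itemize}
\item For a generic output map, a PEBO exists exactly when a Lie algebra computed from the model is finite dimensional, and then a GPEBO exists as well (Theorem~\ref{main}). Necessity holds for all nonlinear, time-varying extensions of all finite orders. The least order is the dimension of an explicit ideal.
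\item For special output maps, PEBOs are strictly more general than GPEBOs. We give an observable plant with a PEBO of order four and no GPEBO, even with time-varying coefficients and a readout that uses the output (Theorem~\ref{ex}).
\end{itemize}
For generic outputs we also characterize reduced PEBOs, and show that analytic extensions yield no informative analytic linear regression.

Earlier existence criteria concern a prescribed target class: linear or bilinear systems up to output injection \citep{KI83,HG88,J03}, bilinear immersions \citep{FK83}, or linear Koopman embeddings \citep{SHCZ26}. The closest result without a target class is the theorem of Lie and Scheffers, which links superposition rules to finite-dimensional Lie algebras; see \citet{CGM07}, and the related Lie rank criterion of \citet{F83}. The sufficiency part of Theorem~\ref{main} is this classical construction \citep{WN64}. The classical necessity argument does not apply to observers, because $y$ is not a free input. A PEBO identity has to hold only when $y=h(x)$, and the extension can exploit this constraint, as it does in Theorem~\ref{ex}. Our main step is to prove that for generic $h$ no smooth extension can exploit it.

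\emph{Organization.} Section~\ref{s2} states the problem. Sections~\ref{s3} and~\ref{s4} treat transformability and identifiability. Section~\ref{s5} discusses the results, Section~\ref{s6} presents the plant without a GPEBO, and Section~\ref{s7} concludes. Longer proofs are in the appendices.

\emph{Notation.} Smooth means $C^\infty$ and analytic means real analytic. Vector fields act on functions as derivations, $[X,Y]=XY-YX=(\ad X)Y$, and $e^{tX}$ is the local flow of $X$. The vectors $\be_i$ form the canonical basis, and $\alpha,\gamma$ are multi-indices. Spaces of smooth maps carry the topology of uniform convergence of all derivatives on compact sets.

\section{Problem Formulation}\label{s2}

Consider the system
\begin{equation}\label{plant}
\dot x=f(x,u,y),\qquad y=h(x),
\end{equation}
where $x$ lies in a connected open set $\cX\subset\R^n$, the input is piecewise constant with values in $\cU\subset\R^m$, and $h:\cX\to\R^p$ is smooth. The last argument of $f$ records any output injection in the model, as in $f=A(u,y)x+b(u,y)$. It may be absent.

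\begin{assumption}[Analytic model, partial measurement]\label{a1}
The map $f$ is analytic on $\cX\times\R^m\times\R^p$, and $1\le p<n$.
\end{assumption}

\begin{assumption}[Effective input]\label{a2}
There are $u',u''\in\cU$ such that $f(x,u',y)$ and $f(x,u'',y)$ are linearly independent at some $(x,y)$.
\end{assumption}

Let $\cL$ be the real Lie algebra generated by the vector fields $f(\cdot,u,y)$, with $u\in\cU$ and $y\in\R^p$ held constant. Let $\cL_0$ be the ideal generated by their differences \citep{SJ72}. It has codimension at most one in $\cL$. Neither algebra depends on $h$.

\subsection{Background Material on PEBO}

\subsubsection{Transformability}
We allow any smooth dynamic extension
\begin{equation}\label{ext}
\dot\zeta=\beta(\zeta,u,y,t),\qquad \zeta(t_0)=\zeta_0\in\R^N.
\end{equation}

\begin{definition}\label{def}
A \emph{PEBO of order $N$} on a nonempty open set $V\subset\cX$ consists of an open neighborhood $\cZ$ of $(\zeta_0,t_0)$, an extension \eqref{ext} defined for $(\zeta,t)\in\cZ$, $u\in\R^m$ and $y$ near $h(V)$, and a readout $\Psi(\zeta,\theta,t)$ that is smooth on $\cZ$ for each $\theta\in V$. We require that, for every input and every $\theta\in V$, the solution with $x(t_0)=\theta$ satisfy
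\begin{equation}\label{par}
x(t)=\Psi(\zeta(t),\theta,t)
\end{equation}
for $t\ge t_0$, until $(x,\zeta,t)$ first leaves $V\times\cZ$.

The PEBO is of \emph{integrator type} if $\beta$ does not depend on $\zeta$. It is a \emph{GPEBO} if the extension is a square matrix equation
\begin{equation}\label{gp}
\dot\Omega=A(u,y,t)\Omega,\qquad \Omega(t_0)=I.
\end{equation}
In a \emph{reduced} PEBO or GPEBO, $\Psi$ may also depend smoothly on $y(t)$.
\end{definition}

Suppose that a smooth input-independent immersion $z=\phi(x,t)$ produces the canonical form $\dot z=\beta(u,y,t)$. Its local left inverse then gives a PEBO of integrator type. If it produces $\dot z=A(u,y,t)z+b(u,y,t)$, we obtain a GPEBO by appending a constant component to $z$. Our GPEBOs may have any smooth readout, so they also include designs on matrix Lie groups. No regularity in $\theta$ is required, so every parameter that is a function of $x(t_0)$ is covered.

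\subsubsection{Identifiability}
Substituting \eqref{par} into the output gives the regression
\begin{equation}\label{reg}
y(t)=h\big(\Psi(\zeta(t),\theta,t)\big).
\end{equation}
It is identifiable on an interval if no other element of $V$ fits the recorded data.

\subsection{Summary of the Problem Setting}

\begin{problem}
Determine when \eqref{plant} has a PEBO, how small its order can be, and whether a GPEBO can always replace it. Determine when the parameter is identifiable, and whether a linear regression is available.
\end{problem}

\section{Transformability for All Inputs}\label{s3}

Assumptions~\ref{a1}--\ref{a2} are in force in Sections~\ref{s3} and~\ref{s4}. Fix a countable dense set $\cU_0\subset\cU$ containing $u'$ and $u''$.

\subsection{Generic Outputs}

For $c\in\R^p$, let $\mathcal R_c$ be the unital real algebra of functions on $\cX$ generated by the components of all $\partial_x^\gamma\partial_y^\alpha f(\cdot,u,c)$, $u\in\cU_0$. Let $\cP_c$ be the ring of polynomials over $\mathcal R_c$ in the variables $\eta_{a,\gamma}$, where $1\le a\le p$ and $|\gamma|\ge1$. It has countable dimension over $\R$, and it is an integral domain by analyticity. For $Q\in\cP_c$, write $Q[h](x)$ for its value at $x$ when $\eta_{a,\gamma}=\partial^\gamma h_a(x)$.

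\begin{condition}\label{cond}
For every nonempty open $V\subset\cX$ there is $c\in\R^p$ with the following property: for each nonzero $Q\in\cP_c$, the function $Q[h]$ is nonzero at some point of $V\cap h^{-1}(c)$.
\end{condition}

This condition does not mention any observer. It is generic in the sense of both category and measure \citep{HSY92}.

\begin{proposition}\label{gen}
Condition~\ref{cond} holds on a residual subset of $C^\infty(\cX,\R^p)$. Moreover, for every smooth $h_0$ and every $\epsilon>0$, it holds with probability one for
\[
h=h_0+\sum_\gamma a_\gamma\frac{x^\gamma}{|\gamma|!},
\]
where the $a_\gamma$ are independent and uniform on $[-\epsilon,\epsilon]^p$.
\end{proposition}

\begin{proof}
Let $V$ range over a countable base of $\cX$, $c$ over $\mathbb Q^p$, and $W$ over a sequence of nonzero finite-dimensional subspaces exhausting $\cP_c$. Let $\mathcal A_{V,c}$ be the set of $h$ having a regular point in $V\cap h^{-1}(c)$. Given a basis $Q_1,\dots,Q_d$ of $W$, let $\mathcal B_{V,c,W}$ be the set of $h$ having $d$ such points $x^l$ with $\det(Q_i[h](x^l))\ne0$. Both sets are open by the implicit function theorem.

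By Lemma~\ref{level}, $\mathcal A_{V,c}\setminus\mathcal B_{V,c,W}$ meets every translate of the space of polynomial maps of a suitable degree in a null set. The same holds for the complement of $\bigcup_c\mathcal A_{V,c}$, which consists of the maps with no regular point in $V$. These sets are locally closed with empty interior, hence nowhere dense. They have probability zero by Fubini's theorem. Condition~\ref{cond} holds outside their countable union.
\end{proof}

The random perturbation is entire, so Condition~\ref{cond} is also satisfied by analytic maps.

\subsection{The Output as a Free Signal}

Fix an extension \eqref{ext}. Put $q=(x,\zeta,t)$ and
\[
G_u(q,y)=\big(f(x,u,y),\,\beta(\zeta,u,y,t),\,1\big).
\]
Let $\fF$ be the free Lie algebra on symbols $e_{u,\alpha}$, with $u\in\cU_0$ and $\alpha\in\mathbb N^p$. Write $e_u=e_{u,0}$, and grade $\fF$ by giving $e_{u,\alpha}$ the weight $1+|\alpha|$. Let $\partial_a$ be the derivation $e_{u,\alpha}\mapsto e_{u,\alpha+\be_a}$. Since $[\partial_a,\ad\omega]=\ad(\partial_a\omega)$, we have the following fact.
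\begin{itemize}
\item[\bf F] A subspace of $\fF$ that contains all $e_u$, and is invariant under all $\partial_a$ and $\ad e_u$, equals $\fF$.
\end{itemize}

Substituting $\partial_y^\alpha G_u$ for $e_{u,\alpha}$, and taking brackets with $y$ frozen, assigns to each $\omega\in\fF$ a vector field
\[
G_\omega(q,y)=\big(f_\omega(x,y),\,B_\omega(\zeta,t,y)\big).
\]
Let $\cD(q,y)=\{G_\omega(q,y):\omega\in\fF\}$. This space describes the system in which $y$ is a free signal.

The actual system has the vector fields $\xi_u=G_u^h$, where the superscript denotes the substitution $y=h(x)$. Let $\cD^h(q)$ be the space of values at $q$ of the Lie algebra generated by $\xi_u$, $u\in\cU_0$. The chain rule gives
\begin{equation}\label{chain}
[G^h_\omega,G^h_{\omega'}]=G^h_{[\omega,\omega']}
+\sum_a(G^h_\omega h_a)\,G^h_{\partial_a\omega'}
-\sum_a(G^h_{\omega'}h_a)\,G^h_{\partial_a\omega}.
\end{equation}
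Hence $\cD^h(q)\subset\cD(q,h(x))$. The next result shows that equality can be attained, however degenerate the extension is at its initial state.

\begin{proposition}\label{free}
Let $q_0=(x_0,\zeta_0,t_0)$, and let $c$ be such that $f(x_0,u',c)$ and $f(x_0,u'',c)$ are independent. Then there is a polynomial map $\tilde h$ with $\tilde h(x_0)=c$ and $\cD^{\tilde h}(q_0)=\cD(q_0,c)$.
\end{proposition}

The proof is in Appendix~\ref{appA}. The map $\tilde h$ depends on the extension, whereas the designer chooses the extension after seeing $h$. Restricting to one level set lets us reverse this order, because there the extension contributes only constants.

\begin{lemma}\label{transfer}
Let $h$ satisfy Condition~\ref{cond}. For every nonempty open $V$ and every extension defined for $y$ near $h(V)$, there is $c$ with the following property. For each nonzero $Q'\in\cP_c$, some $x\in V\cap h^{-1}(c)$ satisfies
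\begin{equation}\label{eqD}
Q'[h](x)\ne0,\qquad \cD^h(x,\zeta_0,t_0)=\cD(x,\zeta_0,t_0,c).
\end{equation}
\end{lemma}

\begin{proof}
The values $c$ with $f(\cdot,u',c)\wedge f(\cdot,u'',c)\not\equiv0$ form an open dense set. Condition~\ref{cond}, applied to a $p\times p$ minor of $dh$, gives a regular point in $V$. We may therefore shrink $V$ so that $h(V)$ lies in this set. Take $c$ from Condition~\ref{cond} for the smaller $V$.

Let $r=\max_{x\in\cX}\dim\cD(x,\zeta_0,t_0,c)$. By analyticity the maximum is attained on an open dense set, hence at some $x_0$ to which Proposition~\ref{free} applies. For the resulting $\tilde h$, some $r\times r$ minor of iterated brackets of the $\xi_u$ is nonzero at $q_0$.

Now let $h$ be any output map with $h(x)=c$. The same minor at $(x,\zeta_0,t_0)$ is a polynomial in the derivatives of $h$ of positive order at $x$, those of $f$ at $(x,u,c)$, and those of $\beta$ at $(\zeta_0,u,c,t_0)$. The last are real constants. The minor thus equals $Q[h](x)$ for a fixed $Q\in\cP_c$, and $Q\neq0$ because $Q[\tilde h](x_0)\ne0$.

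Apply Condition~\ref{cond} to $QQ'\ne0$. At the resulting point, $\cD^h$ has dimension at least $r$ and lies in $\cD$, which has dimension at most $r$.
\end{proof}

\begin{lemma}\label{tangent}
Consider a PEBO, and a point $q$ reached from $V\times\{(\zeta_0,t_0)\}$ within $V\times\cZ$. If $(v,0,0)\in\cD^h(q)$, then $v=0$. For a reduced PEBO the same holds provided that $dh(x)v=0$.
\end{lemma}

\begin{proof}
Let $\theta$ be the initial state, and put $\Theta=x-\Psi(\zeta,\theta,t)$, with $h(x)$ substituted for $y$ in the reduced case. For any $u_1,\dots,u_\ell\in\cU_0$ and all small $\tau_i\ge0$, the map $\Theta$ vanishes at $e^{\tau_\ell\xi_{u_\ell}}\circ\dots\circ e^{\tau_1\xi_{u_1}}(q)$. Differentiating at $\tau=0$ gives $\xi_{u_1}\cdots\xi_{u_\ell}\Theta(q)=0$. Thus $d\Theta$ annihilates $\cD^h(q)$. Under the stated hypotheses, $d\Theta(v,0,0)=v$.
\end{proof}

\subsection{Solvability and Least Order}

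\begin{theorem}\label{main}
Consider \eqref{plant} under Assumptions~\ref{a1}--\ref{a2}, with $h$ satisfying Condition~\ref{cond}. The following statements are equivalent.
\begin{itemize}
\item[(i)] There is a PEBO on some nonempty open set.
\item[(ii)] There is a GPEBO on a neighborhood of every point of $\cX$.
\item[(iii)] The Lie algebra $\cL$ is finite dimensional.
\end{itemize}
When they hold, every PEBO has order at least $\dim\cL_0$, and this order is attained near every point. A PEBO of integrator type exists if and only if $\cL_0$ is finite dimensional and abelian. The constructions work for every smooth $h$.
\end{theorem}

\begin{proof}
1) \emph{Necessity.} The $t$-component of $G_\omega$ is a constant that depends only on $\omega$. Let $\fF_0\subset\fF$ be the ideal on which it vanishes. Put
\[
\cL^c=\{f_\omega(\cdot,c):\omega\in\fF\},\qquad
\cL_0^c=\{f_\omega(\cdot,c):\omega\in\fF_0\}.
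\]
Given a PEBO of order $N$ on $V$, take $c$ from Lemma~\ref{transfer}. We claim that
\begin{equation}\label{key}
B_\omega(\zeta_0,t_0,c)=0\quad\Longrightarrow\quad f_\omega(\cdot,c)\equiv0.
\end{equation}
Otherwise, apply Lemma~\ref{transfer} with $Q'$ a nonzero component of $f_\omega(\cdot,c)$. We obtain $x\in V$ for which $(f_\omega(x,c),0,0)$ is a nonzero element of $\cD^h(x,\zeta_0,t_0)$. This contradicts Lemma~\ref{tangent}.

On $\fF_0$, the linear map $\omega\mapsto B_\omega(\zeta_0,t_0,c)$ takes values in $\R^N\times\{0\}$. Hence \eqref{key} gives $\dim\cL_0^c\le N$. By Lemma~\ref{taylor}, $\cL_0\subset\cL_0^c$. This proves (iii) and the lower bound on $N$.

If the PEBO is of integrator type, the fields $B_\omega$ with $\omega\in\fF_0$ are independent of $\zeta$ and have no $t$-component. They therefore commute. By \eqref{key}, $\cL_0^c$ is abelian, and so is $\cL_0$.

2) \emph{A PEBO of least order.} Assume (iii). Let $X_1,\dots,X_N$ be a basis of $\cL_0$, and let $X_0$ be one of the fields $f(\cdot,u,y)$. For $u\in\cU$,
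\[
f(\cdot,u,y)=X_0+\sum_{j=1}^N b_j(u,y)X_j.
\]
Each $b_j$ is a fixed linear combination of finitely many values of the components of $f(\cdot,u,y)-X_0$. It thus extends analytically to $\R^m\times\R^p$. Following \citet{WN64}, set
\[
\Psi(\zeta,\theta,t)=e^{tX_0}\circ e^{\zeta_1X_1}\circ\dots\circ e^{\zeta_NX_N}(\theta)
\]
for $\theta$ near a given point and $(\zeta,t)$ small.

For $X\in\cL$, the flow $e^{sX}$ acts on the finite-dimensional ideal $\cL_0$ by $e^{-s\ad X}$. Consequently,
\[
\partial_t\Psi=X_0(\Psi),\qquad
\partial_{\zeta_i}\Psi=\sum_jM_{ji}(\zeta,t)X_j(\Psi),
\]
where $M$ is analytic, is independent of $\theta$, and satisfies $M(0,0)=I$. Take the extension
\[
\dot\zeta=M(\zeta,t)^{-1}b(u,y),\qquad\zeta(0)=0.
\]
For any signal $y$, the curve $\hat x=\Psi(\zeta,\theta,t)$ solves
\begin{equation}\label{copy}
\dot{\hat x}=f(\hat x,u,y),\qquad \hat x(0)=\theta.
\end{equation}
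Uniqueness of solutions gives \eqref{par}. If $\cL_0$ is abelian, then $M=e^{tF}$, where $F$ is the matrix of $-\ad X_0$. The extension $\dot\zeta=e^{-tF}b(u,y)$ is then of integrator type.

3) \emph{A GPEBO.} By Ado's theorem, $\cL$ has a faithful matrix representation. Denote its negative by $X\mapsto A_X$. The fields $(X(x),A_X\Omega)$ then form a Lie algebra isomorphic to $\cL$. For invertible $\Omega$ they span an involutive distribution of constant rank, which projects injectively onto the second factor. By the Frobenius theorem, its leaf through $(\theta,I)$ is locally a graph over a submanifold of the matrices. Extend the function defining this graph to a map $\Psi(\Omega,\theta)$ for $\Omega$ near $I$. With $A(u,y)=A_{X_0}+\sum_jb_j(u,y)A_{X_j}$, the joint solutions of \eqref{copy} and \eqref{gp} stay on this leaf. This proves (ii), which implies (i).
\end{proof}

\subsection{Reduced Observers and Polynomial Outputs}

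In \citet{ORT15} the readout may use the output. For generic $h$, this permits exactly one further design: parameterize a subsystem, and recover the remaining states from $y$.

\begin{proposition}\label{red}
Let $h$ satisfy Condition~\ref{cond}. A reduced PEBO exists on some open set if and only if, on some open set, there is an analytic submersion $x\mapsto z$ such that
\begin{itemize}
\item $(z,h)$ is an immersion;
\item $dz(x)f(x,u,y)=\bar f(z(x),u,y)$ for all $u\in\cU$ and $y\in\R^p$, where the fields $\bar f(\cdot,u,y)$ generate a finite-dimensional Lie algebra.
\end{itemize}
In that case a reduced GPEBO exists.
\end{proposition}

\begin{proof}
For sufficiency, apply step 3) above to $\bar f$, and compose with a local left inverse of $(z,h)$.

Conversely, take $c$ from Lemma~\ref{transfer}. The set
\[
\mathfrak s=\{f_\omega(\cdot,c):B_\omega(\zeta_0,t_0,c)=0\}
\]
is a subalgebra of finite codimension in $\cL^c$. Let $Q'$ be a nonzero minor of largest size formed from its elements, with $Q'=1$ if $\mathfrak s=0$. At a point $x$ satisfying \eqref{eqD}, the distribution spanned by $\mathfrak s$ has maximal rank, and $dh$ is injective on it by Lemma~\ref{tangent}.

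On a neighborhood $V'$ of $x$, the Frobenius theorem gives an analytic submersion $\psi$ whose fibers are the leaves of this distribution. After shrinking $V'$, the map $(\psi,h)$ is an immersion. Each space $\cL^c\psi_i$ is finite dimensional, and hence so is $\cL\psi_i$, by Lemma~\ref{taylor}.

Let $\mathcal F$ be the set of analytic functions $\chi$ on $V'$ with $\dim\cL\chi<\infty$. It is invariant under each $X\in\cL$, because $\cL(X\chi)\subset X(\cL\chi)+\cL\chi$. Choose a largest family $z=(z_1,\dots,z_k)$ in $\mathcal F$ whose differentials are independent at some point. Near that point every element of $\mathcal F$ is a function of $z$. This applies to $\psi$, so $(z,h)$ is an immersion. It also applies to $Xz_i$, so $\cL$ projects to a Lie algebra in the variables $z$, of dimension at most $\sum_i\dim\cL z_i$.
\end{proof}

Polynomial maps never satisfy Condition~\ref{cond}. However, the order bound extends to almost all polynomials of high degree if the extension can be initialized freely, as it can in \citet{YFO26}.

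\begin{proposition}\label{poly}
For every integer $N<\dim\cL_0\le\infty$ there is $D_N$ with the following property. If $D\ge D_N$, then for almost every polynomial map $h$ of degree at most $D$, no extension of order $N$ yields a PEBO on a common nonempty open set $V$ for all $(\zeta_0,t_0)$ in a nonempty open set.
\end{proposition}

The proof is in Appendix~\ref{appB}.

\section{Parameter Identifiability}\label{s4}

\subsection{Nonlinear and Linear Regressions}

The observers constructed above need only distinguishability for the input that was applied.

\begin{proposition}\label{id}
Consider an observer from step 2) or 3) of the proof of Theorem~\ref{main}, on an interval $[0,T]$ during which $(x,\zeta,t)$ stays in $V\times\cZ$. A vector $\hat\theta\in V$ satisfies \eqref{reg} on $[0,T]$ if and only if the plant started at $\hat\theta$, with the same input, produces the same output.
\end{proposition}

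\begin{proof}
The curve $\hat x=\Psi(\zeta,\hat\theta,t)$ is the unique solution of \eqref{copy} starting at $\hat\theta$. If $h(\hat x)=y$, it solves \eqref{plant}. Conversely, a solution of \eqref{plant} from $\hat\theta$ with output $y$ solves \eqref{copy}, and so equals $\hat x$.
\end{proof}

One often tries to make \eqref{reg} linear by filtering and overparameterization. Part (a) below shows that, for generic $h$ and analytic designs, any linear regression obtained in this way is uninformative. Part (b) shows that, for analytic extensions, the order bound holds even if the readout is irregular and is required at a single later time.

\begin{proposition}\label{lin}
Let $h$ satisfy Condition~\ref{cond}, let $V$ be open and nonempty, and let $\beta$ be analytic for $(\zeta,t)\in\cZ$ and all $(u,y)$. Solutions are taken in $\cX\times\cZ$.
\begin{itemize}
\item[(a)] Let $\mathcal H,\mu$ be analytic on the same domain as $\beta$, and let $\vartheta:V\to\R^k$ be any map. Suppose that
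\begin{equation}\label{lre}
\mathcal H(\zeta,u,y,t)=\mu(\zeta,u,y,t)^\top\vartheta(x(t_0))
\end{equation}
along all solutions starting in $V$. Then there is one vector $\vartheta_*$ such that $\mathcal H=\mu^\top\vartheta_*$ for all inputs and all initial states.
\item[(b)] Suppose that $N<\dim\cL_0$, and that all solutions starting in $V$ exist on $[t_0,T]$, where $T>t_0$. Then, from some initial state in $V$, two inputs produce the same $\zeta(T)$ and different $x(T)$.
\end{itemize}
\end{proposition}

\begin{proof}
For (a), append the integrators $\dot\sigma_0=\mathcal H$ and $\dot\sigma=\mu$ to the extension, with zero initial values, and set $Q'=1$. For (b), with $c$ from Lemma~\ref{transfer}, Lemma~\ref{taylor} gives $\dim\cL_0^c>N$. Hence some $\omega\in\fF_0$ violates \eqref{key}; let $Q'$ be a nonzero component of $f_\omega(\cdot,c)$. In both cases, choose $x=\theta$ satisfying \eqref{eqD}.

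Let $\cO$ be the orbit of $(\theta,\zeta_0,t_0)$ under all fields $G_u(\cdot,y)$, and let $\cO'$ be the orbit of $(\zeta_0,t_0)$ under their projections. Orbits of analytic families are connected analytic immersed submanifolds, whose tangent spaces are the values of the generated Lie algebra \citep{N66,S73}. Thus $\cO\to\cO'$ is a submersion. Taylor expansion in $y$ and continuity in $u$ show that $T_q\cO=\cD(q,c)$.

By \eqref{eqD}, the smooth fields $\xi_u$, restricted to $\cO$, satisfy the Lie rank condition at the initial point. The set reached in arbitrarily short forward time therefore has nonempty interior in $\cO$ \citep{K74}.

(a) The analytic map $\sigma_0-\sigma^\top\vartheta(\theta)$ vanishes on this interior. It thus vanishes on an open subset of $\cO'$, and hence on $\cO'$. Every trajectory of the extension lies in $\cO'$, whatever initial state generated $y$. Differentiating in time proves the claim, with $\vartheta_*=\vartheta(\theta)$.

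(b) Take an interior point reached at a time $t_1<T$, and apply a constant input for the duration $T-t_1$. This flow is a local diffeomorphism of $\cO$, so the reachable set has an interior point with $t=T$. The choice of $Q'$ gives $\dim\cO>\dim\cO'$. The fiber of $\cO\to\cO'$ through that point therefore contains other reachable points.
\end{proof}

\subsection{Remarks}

\noindent\textbf{R1} Proposition~\ref{lin}(a) applies even when $f$ is linear. Informative analytic linear regressions, valid for all inputs, thus rely on a special form of $h$.

\smallskip
\noindent\textbf{R2} The transformation of \citet{YFO26} becomes injective only after some time. Proposition~\ref{lin}(b) shows that, for generic outputs and analytic extensions, such a delay does not enlarge the class of plants with an input-independent design.

\section{Discussion}\label{s5}

\noindent\textbf{D1} Add an input $u\in\R$ to the example of \citet{YFO26}, so that $\dot x_1=-x_1+u$ and $\dot x_2=-x_2+x_1^2$. Then $\cL_0=\spn\{\partial_{x_1},x_1\partial_{x_2},\partial_{x_2}\}$, which is not abelian. With a generic scalar output, the least order is three and no number of pure integrators suffices.

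\smallskip
\noindent\textbf{D2} For the pendulum $\dot x_1=x_2$, $\dot x_2=-\sin x_1+u$, the algebra $\cL$ contains $\cos x_1\,\partial_{x_2}$. Bracketing this field $k$ times with the drift gives a field of degree $k$ in $x_2$. Hence there is no PEBO for a generic scalar output. For the special output $y=x_1$ one can write $\dot x_2=-\sin y+u$, and the ideal of this model is abelian of dimension two.

\smallskip
\noindent\textbf{D3} Assumption~\ref{a2} cannot be dropped. If $f=a(u,y)g(x,y)$ with scalar $a$, the extension $\dot\zeta=a(u,y)$ and the flow of $g(x,h(x))$ give a PEBO, whatever the dimension of $\cL$.

\smallskip
\noindent\textbf{D4} The obstructions hold on every open set, so they also exclude global PEBOs. They concern exact identities and use derivatives of all orders. We make no claim about extensions of finite smoothness or about observers that only converge asymptotically.

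\section{Example}\label{s6}

Theorem~\ref{main} and \textbf{D2} might suggest that, for every output map, a PEBO can be replaced by a GPEBO with a suitable output injection. This is false. Let $\Gamma$ be Euler's Gamma function, and consider
\begin{equation}\label{loe}
\begin{aligned}
\dot x_1&=3x_2+u_0+u_1x_1+u_2x_1^2,\\
\dot x_2&=2x_2^3+x_3^3\,\Gamma(x_4)-u_1x_2-u_2(1+2x_1x_2),\\
\dot x_3&=(3x_2^2-u_1-2u_2x_1)\,x_3,\\
\dot x_4&=x_3^2,\qquad\qquad y=x_1,
\end{aligned}
\end{equation}
with input $(u_0,u_1,u_2)\in\R^3$. By the theorem of \citet{H87}, the functions $\Gamma,\Gamma',\Gamma'',\dots$ are algebraically independent over $\R$ on every interval of $(0,\infty)$. In particular, $(\Gamma')^3/\Gamma^5$ is strictly monotone on some open interval $J\subset(0,\infty)$. Take $\cX=\R^2\times(0,\infty)\times J$.

\begin{theorem}\label{ex}
The system \eqref{loe} has the following properties.
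\begin{itemize}
\item[(a)] For every input, the output on any time interval determines the state.
\item[(b)] Near every point, it has an analytic time-invariant PEBO with the extension
\begin{equation}\label{loeext}
\dot\zeta_i=u_0+u_1\zeta_i+u_2\zeta_i^2+\frac1{\zeta_i-y},\qquad i=1,\dots,4.
\end{equation}
The initial values may be any four distinct numbers that differ from the output at that point.
\item[(c)] It has no GPEBO and no reduced GPEBO, of any order, on any nonempty open set.
\end{itemize}
\end{theorem}

In particular, no smooth input-independent immersion $z=\phi(x,t)$ brings \eqref{loe} to the form $\dot z=A(u,y,t)z+b(u,y,t)$. The last term of \eqref{loeext} is the chordal Loewner vector field. We obtained the plant from its covariance under M\"obius transformations, which is familiar in the theory of Schramm--Loewner evolution \citep{SW05}.

\begin{proof}
(a) The first equation gives $x_2$, and the second then gives $w=x_3^3\Gamma(x_4)>0$. Since
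\[
\dot w=3(3x_2^2-u_1-2u_2x_1)w+x_3^5\Gamma'(x_4),
\]
we also know $\tilde w=x_3^5\Gamma'(x_4)$. The ratio $\tilde w^3/w^5$ determines $x_4$, and then $w$ determines $x_3$.

(b) Write the plant as $\dot x=g_*+\sum_{j=0}^2u_jg_j$. Note that $g_*y=3x_2$ and $g_jy=y^j$. Direct computation gives
\begin{equation}\label{rel}
\begin{aligned}
{}[g_0,g_1]&=g_0,&[g_0,g_2]&=2g_1,&[g_1,g_2]&=g_2,\\
[g_0,g_*]&=0,&[g_1,g_*]&=-2g_*,&[g_2,g_*]&=-3g_0-4yg_*.
\end{aligned}
\end{equation}
Let $\xi_j,\xi_*$ be the corresponding fields of the joint system \eqref{loe}, \eqref{loeext}. They satisfy the same relations. For the first line this is immediate. For the second,
\[
[\xi_j,\xi_*]\zeta_i=-\frac{\zeta_i^j-y^j}{(\zeta_i-y)^2}-\frac{j\zeta_i^{j-1}}{\zeta_i-y},
\]
which equals $0$, $-2/(\zeta_i-y)$ and $-3-4y/(\zeta_i-y)$ for $j=0,1,2$, respectively.

The $\zeta$-components of the four fields are independent. Indeed, a nontrivial combination of $1,s,s^2,(s-y)^{-1}$ has at most three zeros. The fields thus span an analytic involutive distribution of rank four that is complementary to the $x$-directions. Its leaf through $(\theta,\zeta_0)$ is locally a graph $x=\Psi(\zeta,\theta)$, and every trajectory remains in its leaf.

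(c) Suppose that a reduced GPEBO exists; this includes the case of a GPEBO.

1) \emph{Setting.} Call a field \emph{admissible} if it has the form
\[
B=\tau(y,t)\,\partial_t+C(y,t)\Omega\,\partial_\Omega,
\]
with smooth scalar $\tau$ and smooth matrix $C$. We identify its value at $(y,t)$ with $(\tau,C)$. Admissible fields are closed under brackets with $y$ frozen. If $\tau\equiv0$, then
\begin{equation}\label{pointwise}
[B,B']=(0,\;C'C-CC'-\tau'\partial_tC),
\end{equation}
which depends only on the value of $B'$.

Now let $\xi_*=(g_*,B_*)$ be the field of \eqref{loe}, \eqref{gp} and $\dot t=1$ for $u=0$. Let $\xi_j=(g_j,B_j)$ be its increment when $u_j$ is changed to $1$. All the $B$'s are admissible, and $B_0,B_1,B_2$ have $\tau\equiv0$. Let $\cD'$ be the distribution spanned by the Lie algebra of these four fields. Under the above identification it does not depend on $\Omega$.

The points $(x,t)$ reached from $V$ with $u=0$ cover an open set. By Lemma~\ref{tangent}, with $\cU_0=\mathbb Q^3$,
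\begin{equation}\label{contr}
(\be_2,0)\notin\cD'
\end{equation}
on that set. Restrict to an open box in it on which $\cD'$ has constant rank and has a frame of iterated brackets. There $\cD'$ is involutive. Let $\cS$ be the space of admissible $B$ for which $(0,B)$ is a section of $\cD'$. It is closed under brackets and under multiplication by smooth functions of $(y,t)$.

2) \emph{Separation.} We claim that, if $B,B'$ are admissible and $\Sigma=(0,x_2B+B')$ is a section of $\cD'$, then $B,B'\in\cS$.

The entries of the frame and of the fields $(\ad\xi_*)^k\Sigma$ are polynomials in the functions $\Gamma^{(i)}(x_4)$, with coefficients depending only on $(x_1,x_2,x_3,t)$. Choose $\ell$ larger than every $i$ that occurs in the frame. By induction,
\[
(\ad\xi_*)^{\ell+1}\Sigma=x_3^{2\ell+3}\,\Gamma^{(\ell)}(x_4)\,(0,B)+R,
\]
where $R$ involves only $\Gamma^{(i)}$ with $i<\ell$. The exterior product of this section with all the frame fields is zero. Fix $(x_1,x_2,x_3,t)$. By H\"older's theorem, the coefficient of $\Gamma^{(\ell)}$ in that product vanishes. Thus $(0,B)\in\cD'$, and the claim follows.

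3) \emph{Relations modulo $\cS$.} For $B\in\cS$ we have
\[
[\xi_*,(0,B)]=(0,\,3x_2\partial_yB+[B_*,B]),\qquad
[\xi_j,(0,B)]=(0,\,y^j\partial_yB+[B_j,B]).
\]
By step 2), $\cS$ is invariant under $\partial_y$ and $\ad B_*$, and hence under $\ad B_j$.

Replace $g$ by $\xi$ in a relation of \eqref{rel}. The difference between its two sides is a section of $\cD'$ with zero $x$-component. The second component of $[\xi_j,\xi_*]$ is
\[
[B_j,B_*]+y^j\partial_yB_*-3x_2\,\partial_yB_j.
\]
Step 2) therefore gives $\partial_yB_j\in\cS$ and, modulo $\cS$,
\begin{equation}\label{modS}
\begin{aligned}
{}[B_0,B_*]+\partial_yB_*&\equiv0,\\
[B_1,B_*]+y\,\partial_yB_*&\equiv-2B_*,\\
[B_2,B_*]+y^2\partial_yB_*&\equiv-3B_0-4yB_*.
\end{aligned}
\end{equation}
Since $\partial_yB_j\in\cS$, the fields $B_0,B_1,B_2$ also satisfy the first line of \eqref{rel} modulo $\cS$.

4) \emph{Contradiction.} Let $\mathcal N$ be the Lie algebra of admissible $B$ with $[B,\cS]\subset\cS$. It contains $\cS$, $B_*$ and the $B_j$. Fix $(\bar y,\bar t)$, and let $E$ be the space of values of $\mathcal N$ at this point, modulo the values of $\cS$. It is finite dimensional.

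By \eqref{pointwise}, the elements of $\mathcal N$ with $\tau\equiv0$ act on $E$, and those in $\cS$ act as zero. Thus $B_0,B_1,B_2$ make $E$ an $\mathfrak{sl}_2$-module. Put
\[
H=B_1-\bar yB_0,\qquad K=B_2-2\bar yB_1+\bar y^2B_0.
\]
Then $[H,K]\equiv K$, $[H,B_0]\equiv-B_0$ and $[B_0,K]\equiv2H$, so $K$ is a raising operator for $H$. Denote classes in $E$ by bars. Equations \eqref{modS} give
\[
H\cdot\bar B_*=-2\bar B_*,\qquad K\cdot\bar B_*=-3\bar B_0.
\]

The classes $\bar B_0,\bar H,\bar K$ span a submodule $E_0$, on which the eigenvalues of $H$ lie in $\{-1,0,1\}$. In $E/E_0$, the class of $\bar B_*$ is annihilated by $K$ and has negative weight. A finite-dimensional $\mathfrak{sl}_2$-module has no such nonzero vector. Hence $\bar B_*\in E_0$, and its weight $-2$ forces $\bar B_*=0$. It follows that $\bar B_0=0$, and then $\bar K=\frac12K\cdot(K\cdot\bar B_0)=0$.

Thus $(0,K)\in\cD'$ at the points of the box with $x_1=\bar y$ and $t=\bar t$. At these points,
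\[
\xi_2-2\bar y\xi_1+\bar y^2\xi_0=(-\be_2,K).
\]
This contradicts \eqref{contr}.
\end{proof}

\section{Conclusion}\label{s7}

Under Assumptions~\ref{a1}--\ref{a2} and for generic outputs, the algebra $\cL_0$ decides the local existence of a smooth input-independent PEBO, its least order, and whether pure integrators suffice. In this setting, nonlinear extensions reach no plant that the matrix extension of GPEBO does not. For special outputs they do, as the Loewner example shows. Two questions remain open.
\begin{itemize}
\item[\bf P1] Describe all plants that have a PEBO but no GPEBO. In particular, decide whether there is one with polynomial dynamics and output.
\item[\bf P2] When $\dim\cL=\infty$, decide whether the degree in Proposition~\ref{poly} can be chosen independently of $N$.
\end{itemize}

\appendix

\section{Proof of Proposition~\ref{free}}\label{appA}

We first solve a model problem in a nilpotent Lie algebra, and then transfer the solution by scaling. Such scaling is a standard device; see \citet{RS76}.

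Choose Lie monomials $\omega_1,\dots,\omega_r$ whose values form a basis of $\cD(q_0,c)$, and let $\nu$ bound their weights. Keep only $u'$, $u''$ and the finitely many input values occurring in these monomials. The quotient $\fn=\fF/\fF_{>\nu}$ by the elements of weight greater than $\nu$ is then finite dimensional, and the $\partial_a$ act on it.

Put $v_u=f(x_0,u,c)$. Label $u',u''$ by $1,2$, and choose linear coordinates in which $v_1=\be_1$ and $v_2=\be_2$. Let $\pi:\fn\to\R^n$ be the linear map that sends $e_u$ to $v_u$ and vanishes in weights at least two.

\smallskip
(i) \emph{The model problem.} Let $\K$ be the field of real rational functions in the $\eta_{a,\gamma}$. Define derivations $D_u$ of $\K$ and linear forms $\eta_a(\cdot)$ by
\[
D_u\eta_{a,\gamma}=\sum_iv_u^i\,\eta_{a,\gamma+\be_i},\qquad
\eta_a(v)=\sum_iv^i\eta_{a,\be_i}.
\]
On $\K\otimes\fn$, let $D_u$ act on the coefficients, and extend $\pi$, $\partial_a$ and the bracket $\K$-linearly. Set
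\begin{equation}\label{T}
T_uA=D_uA+[e_u,A]+\sum_a\eta_a(v_u)\,\partial_aA-\sum_a\eta_a(\pi A)\,\partial_ae_u.
\end{equation}
For a word $w=(u_1,\dots,u_\ell)$ of input values, put $A_w=T_{u_1}\cdots T_{u_{\ell-1}}e_{u_\ell}$. We claim that the $\K$-span $\cE$ of all $A_w$ equals $\K\otimes\fn$.

Since $T_u(\kappa A)=\kappa T_uA+(D_u\kappa)A$ for $\kappa\in\K$, the space $\cE$ is invariant under each $T_u$. A basis of $\cE$ involves only finitely many variables. Hence $\cE$ is also invariant under $\partial/\partial\eta_{a,\gamma}$ whenever $|\gamma|$ is large.

Let $A\in\cE\cap\fn$ and $b=\pi A$. We have $\pi T_1^\ell A=0$ for $\ell\ge1$. Induction on $\ell$ gives
\[
T_1^\ell A=\sum_a\eta_{a,\ell\be_1}\,\partial_aA
-\sum_{a,i}b_i\,\eta_{a,(\ell-1)\be_1+\be_i}\,\partial_ae_1+R_\ell,
\]
where $R_\ell$ involves only variables with $|\gamma|<\ell$. Take $\ell$ large. For $A=e_2$, differentiation with respect to $\eta_{a,(\ell-1)\be_1+\be_2}$ shows that $\partial_ae_1\in\cE$. For general $A$, differentiation with respect to $\eta_{a,\ell\be_1}$ gives $\partial_aA-b_1\partial_ae_1\in\cE$.

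Thus $\cE\cap\fn$ is invariant under every $\partial_a$. It contains the $e_u$, so \eqref{T} shows that it is also invariant under $\ad e_u$. Fact \textbf{F} proves the claim.

We can now choose words $w_1,\dots,w_{\dim\fn}$ such that the $A_{w_i}$ form a basis. Their determinant is a nonzero polynomial. Choose a polynomial map $k:\R^n\to\R^p$ with $k(0)=0$ such that this determinant is nonzero at $\eta_{a,\gamma}=\partial^\gamma k_a(0)$.

The words may be taken of length at most $\dim\fn$. Indeed, if the spans for two consecutive length bounds agree, that span is invariant under all $T_u$ and equals $\cE$.

\smallskip
(ii) \emph{Scaling.} For $\epsilon>0$ set
\[
\tilde h(x)=c+\epsilon k(s),\qquad s=(x-x_0)/\epsilon,
\]
and let $\xi_u=G_u^{\tilde h}$ and $\xi_{(u,w)}=[\xi_u,\xi_w]$. In the variable $s$, the field $\epsilon\xi_u$ projects to
\[
v_u^\epsilon(s)=f\big(x_0+\epsilon s,\,u,\,c+\epsilon k(s)\big),
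\]
and $\epsilon^{|w|}\xi_w$ projects to the corresponding bracket $v_w^\epsilon$.

Let $\delta_\epsilon$ be the automorphism of $\fF$ that multiplies weight $j$ by $\epsilon^j$. It satisfies $\delta_\epsilon\partial_a=\epsilon\,\partial_a\delta_\epsilon$. Induction using \eqref{chain} gives
\begin{equation}\label{scaled}
\epsilon^{|w|}\xi_w(q)=G_{\delta_\epsilon\Xi_w^\epsilon(s)}\big(q,\tilde h(x)\big),
\end{equation}
where the $\fF$-valued functions $\Xi^\epsilon_w$ are defined by $\Xi_u^\epsilon=e_u$ and
\[
\Xi^\epsilon_{(u,w)}=v_u^\epsilon\,\Xi_w^\epsilon+[e_u,\Xi_w^\epsilon]
+\sum_a(v_u^\epsilon k_a)\,\partial_a\Xi_w^\epsilon
-\sum_a(v_w^\epsilon k_a)\,\partial_ae_u.
\]
Each $\Xi_w^\epsilon$ takes values in the finite-dimensional space of weights at most $|w|$, and is smooth in $(s,\epsilon)$ near $(0,0)$.

At $\epsilon=0$ the fields $v_u^0=v_u$ are constant. For $|w|\ge2$ we therefore have $v_w^0=0$, and $\Xi_w^0$ has no part of weight one. The recursion thus reduces to \eqref{T}, with $\eta_{a,\gamma}=\partial^\gamma k_a(s)$. By (i) and continuity, the $\Xi^\epsilon_{w_i}(0)$ form a basis modulo $\fF_{>\nu}$ for all small $\epsilon\ge0$.

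Let $\omega$ be one of the chosen monomials, of weight $j\le\nu$. We can write
\[
\sum_i\lambda_i(\epsilon)\,\Xi^\epsilon_{w_i}(0)=\omega+\varrho(\epsilon),
\]
where $\varrho(\epsilon)$ stays bounded in a fixed finite-dimensional subspace of $\fF_{>\nu}$. Apply $\epsilon^{-j}\delta_\epsilon$, and evaluate the associated vector field at $(q_0,c)$. By \eqref{scaled}, $\cD^{\tilde h}(q_0)$ contains a vector $G_\omega(q_0,c)+O(\epsilon)$. For small $\epsilon>0$, these $r$ vectors are independent. Since $\cD^{\tilde h}(q_0)\subset\cD(q_0,c)$, the two spaces are equal. \qed

\section{Proof of Proposition~\ref{poly}}\label{appB}

Put $d=n+N+1$. By Lemma~\ref{taylor}, there are $\omega^0,\dots,\omega^N\in\fF_0$ such that the fields $f_{\omega^i}(\cdot,c)$ are linearly independent over $\R$ for $c=0$. By analyticity, they are independent for all $c$ in an open dense set.

Consider any extension of order $N$, and let $\cD_j(q,y)$ be spanned by the $G_\omega$ of weight at most $j$. On an open dense set of $(q,y)$, the ranks of $\cD_1,\dots,\cD_{d+1}$ are locally constant. They lie between $1$ and $d$, so locally $\cD_j=\cD_{j+1}$ for some $j\le d$. The sections of $\cD_j$ are then preserved by $\partial_{y_a}$ and $\ad G_u$. Fact \textbf{F} gives $\cD=\cD_j$ there.

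Call $(x_0,\zeta_0,t_0,c)$ \emph{good} if it lies in this set, the $f_{\omega^i}(\cdot,c)$ are independent, and Proposition~\ref{free} applies. Good points form an open dense set. At a good point, $\dim\cD(\cdot,\zeta_0,t_0,c)$ is locally constant, and hence maximal over $\cX$ by analyticity.

In Appendix~\ref{appA} we may then take $\nu=d$, at most $d^2+2$ input values, and words of length at most $\dim\fn$. The minor $Q$ in the proof of Lemma~\ref{transfer} is therefore a polynomial of bounded degree in derivatives of bounded order of $h$, and of $f$ at these input values. The bounds depend only on $n,p,N$.

Some nontrivial combination $\omega$ of the $\omega^i$ has $B_\omega(\zeta_0,t_0,c)=0$. Let $Q'$ be a nonzero component of $f_\omega(\cdot,c)$. Then $QQ'$ lies in one of countably many subspaces $W\subset\cP_c$, indexed by the choice of input values. These subspaces do not depend on the extension. Their dimensions and derivative orders have a common bound, independent of $c$.

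Choose $D_N$ so that Lemma~\ref{level} applies to all of them. For $D\ge D_N$, discard the resulting null sets for all $c\in\mathbb Q^p$. Discard also the null set of polynomial maps without a regular point. Every remaining $h$ has a dense set of regular points.

Suppose that a remaining $h$ has PEBOs as in the statement. Choose a good point with $(\zeta_0,t_0)$ in the given open set, and with $c\in\mathbb Q^p$ attained by $h$ at a regular point of $V$. Lemma~\ref{level} gives $x\in V\cap h^{-1}(c)$ with $(QQ')[h](x)\ne0$. Then \eqref{eqD} holds, so $\cD^h(x,\zeta_0,t_0)$ contains $(f_\omega(x,c),0,0)\ne0$. This contradicts Lemma~\ref{tangent}. \qed

\section{Auxiliary Lemmata}

\begin{lemma}\label{level}
Let $Q_1,\dots,Q_d\in\cP_c$ be linearly independent over $\R$ and involve derivatives of order at most $k$, where $k\ge1$. Let $D\ge d(k+1)$, and let $h_0$ be smooth. For almost every polynomial map $P$ of degree at most $D$, the map $h=h_0+P$ has the following property. Every nonempty relatively open subset of
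\[
S=\{x\in\cX:h(x)=c,\ \operatorname{rank}dh(x)=p\}
\]
contains points $x^1,\dots,x^d$ with $\det(Q_i[h](x^l))\ne0$.
\end{lemma}

\begin{proof}
Let $\mathcal J$ be the Euclidean space of the variables $\eta_{a,\gamma}$ with $1\le|\gamma|\le k$. By independence, $\Delta=\det(Q_i(x^l,\eta^l))$ is a nonzero analytic function on the connected set $(\cX\times\mathcal J)^d$. Its zero set is null.

By Hermite interpolation, polynomials of degree at most $D$ realize arbitrary $k$-jets at $d$ distinct points. Hence the tuples $(P,x^1,\dots,x^d)$ with distinct $x^l\in S$ form a manifold $\mathcal M$, and the jet map $\mathcal M\to(\cX\times\mathcal J)^d$ is a submersion. The preimage of $\{\Delta=0\}$ is therefore null in $\mathcal M$.

The projection of $\mathcal M$ onto $P$ is also a submersion, because the $x^l$ are regular points. Since $\dim S=n-p\ge1$, its fiber is open and dense in $S^d$. By Fubini's theorem, for almost every $P$, the determinant is nonzero almost everywhere on $S^d$.
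\end{proof}

\begin{lemma}\label{taylor}
Let $c\in\R^p$. If $\dim\cL_0^c<\infty$, then $\cL_0\subset\cL_0^c$. If $\chi$ is a smooth function on an open subset of $\cX$ and $\dim\cL^c\chi<\infty$, then $\cL\chi\subset\cL^c\chi$.
\end{lemma}

\begin{proof}
The space $\cL_0$ is spanned by the fields
\[
X=\ad f(\cdot,u_1,y_1)\cdots\ad f(\cdot,u_\ell,y_\ell)
\big(f(\cdot,u_{\ell+1},y_{\ell+1})-f(\cdot,u_{\ell+2},y_{\ell+2})\big),
\]
with $\ell\ge0$, $u_i\in\cU$ and $y_i\in\R^p$. If all $u_i\in\cU_0$, then all Taylor coefficients of $X$ with respect to $(y_1,\dots,y_{\ell+2})$ at $(c,\dots,c)$ lie in $\cL_0^c$.

Let $\lambda$ be a finite linear combination of point evaluations of components that annihilates $\cL_0^c$. The function $\lambda(X)$ is analytic in the $y_i$ and has zero Taylor series, so it vanishes. By continuity it vanishes for all $u_i\in\cU$. A finite-dimensional space of functions is the common kernel of all functionals of this kind that annihilate it. Hence $X\in\cL_0^c$.

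For the second statement, apply the same argument to $X\chi$, where $X$ is any iterated bracket of generators of $\cL$.
\end{proof}

\end{document}
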